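# A short proof of primal recovery when using subgradient methods to solve Lagrangian duals of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subgradient method applied to the Lagrangian dual of a linear program generates subproblem solutions that need not be primal feasible. Sherali and Choi showed that, when the subproblems are posed over a polytope and the dual iterates converge, every accumulation point of weighted averages of these solutions is primal optimal and the dual limit is dual optimal, provided that the ratios of weights to step lengths meet three conditions. This paper gives a short proof of their theorem under the same hypotheses. One scalar telescoping sum yields primal feasibility, primal optimality and dual optimality together, with no separate argument for complementary slackness and no use of polyhedral structure. The proof also covers continuous convex programs over compact convex sets. A brief proof of the companion theorem, on convergent deflected subgradient methods with equality constraints and matched weights, is included.

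*Keywords:* Lagrangian duality; Linear programming; Subgradient optimization; Primal recovery; Ergodic sequences

## 1. Introduction

Let $A$ be an $m\times n$ matrix and let $X\subseteq R^n$ be a nonempty polytope. We are concerned with the linear program

$$\text{LP:}\quad \text{Minimize } \{cx : Ax\le b,\ x\in X\} \tag{1}$$

and its Lagrangian dual

$$\text{LD:}\quad \text{Maximize } \{\theta(\pi):\pi\ge 0\}, \tag{2a}$$

where

$$\theta(\pi)=\min_{x\in X}L(x,\pi),\qquad L(x,\pi)=cx+\pi^t(Ax-b). \tag{2b}$$

Norms are Euclidean throughout. Since $Ax-b$ is bounded on $X$, the functions $L(x,\cdot)$, $x\in X$, share a Lipschitz constant, and so $\theta$ is continuous.

The pure subgradient method for LD starts from some $\pi_1\ge0$. At iteration $k$ it finds

$$x_{\pi_k}\in X \text{ with } L(x_{\pi_k},\pi_k)=\theta(\pi_k),\qquad g_k=Ax_{\pi_k}-b, \tag{3}$$

and, for a step length $\lambda_k>0$, moves to

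$$\pi_{k+1}=\max\{0,\ \pi_k+\lambda_kg_k\}, \tag{4}$$

the maximum being taken componentwise.

The points $x_{\pi_k}$ may all violate $Ax\le b$. Shor [10] and Larsson and Liu [5] showed that particular averages of these points, paired with particular step lengths, nevertheless approach optimal solutions of LP. Sherali and Choi [9] unified the two schemes through general conditions on the weights and step lengths, assuming that the dual iterates converge. Larsson et al. [6] treated convex programs for the two classical weighting rules, and Gustavsson et al. [4] did so for general weights. Anstreicher and Wolsey [1] revisited the linear case under divergent series step lengths. The proofs for general weights that are known to us [4, 9] check the optimality conditions one at a time: the limit point is shown to be feasible, to minimize the Lagrangian, and to satisfy complementary slackness.

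A different approach is customary in complexity analysis, where the Lagrangian at the averaged point is bounded against an arbitrary test multiplier (see Nesterov [8], Nemirovski et al. [7] and Cox et al. [3]). We borrow that approach, along with the standard one-step inequality for a projection (see Chen and Teboulle [2], and [3]) and the practice of summing it against nondecreasing factors (see Zinkevich [11]). The usual bound obtained in this way does not imply the theorem of Sherali and Choi, because its error terms need not vanish under their hypotheses. Our contribution is to observe that two adjustments remove this obstacle. We shift the squared distance to the test multiplier so that the resulting potential tends to a small positive number, and we evaluate each subproblem solution at the next dual iterate.

Section 2 gives the resulting proof of the main theorem of [9], compares it with the original, and notes that it applies to convex programs as well. Section 3 treats the deflected subgradient theorem of [9]. The theorems themselves are known, and the proofs rely on no result from the papers cited above.

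## 2. Proof of primal recovery in pure subgradient approaches

From the solutions found in (3), form the primal iterates

$$x_k=\sum_{j=1}^k\mu_j^kx_{\pi_j},\quad\text{with } \mu_j^k\ge0 \text{ and } \sum_{j=1}^k\mu_j^k=1. \tag{5}$$

These lie in the compact convex set $X$, so accumulation points exist and belong to $X$. In the notation of [9], put

$$\gamma_{jk}=\mu_j^k/\lambda_j\quad\text{for } 1\le j\le k, \tag{6}$$

$$\Delta\gamma_k^{\max}=\max_{2\le j\le k}\,(\gamma_{jk}-\gamma_{(j-1)k})\quad\text{for } k\ge2. \tag{7}$$

The following statement comprises Theorems 1 and 2 of [9].

**Theorem 1** (Sherali and Choi [9]). *Let the iterates of (3)–(4) converge to $\bar\pi$, and assume that*

(i) *$\gamma_{(j-1)k}\le\gamma_{jk}$ whenever $2\le j\le k$;*

(ii) *$\Delta\gamma_k^{\max}\to0$ as $k\to\infty$;*

(iii) *$\gamma_{1k}\to0$ as $k\to\infty$, and there is a $\delta>0$ with $\gamma_{kk}\le\delta$ for every $k$.*

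*Then every accumulation point $\bar x$ of $\{x_k\}$ is feasible and optimal for LP, and $\bar\pi$ is optimal for LD.*

**Proof.** It suffices to show that

$$L(\bar x,\pi)\le\theta(\bar\pi)\quad\text{for all }\pi\ge0. \tag{8}$$

Indeed, letting any one component of $\pi$ tend to infinity gives $A\bar x\le b$, and taking $\pi=0$ gives $c\bar x\le\theta(\bar\pi)$. Both points are then optimal, because $\theta(\pi)\le L(x,\pi)\le cx$ for all feasible $x$ and all $\pi\ge0$.

Fix $\pi\ge0$ and $\varepsilon>0$, and define

$$p_j=\varepsilon+\tfrac12\|\pi-\bar\pi\|^2-\tfrac12\|\pi-\pi_j\|^2,\qquad e_j=L(x_{\pi_j},\pi)-\theta(\bar\pi)-\varepsilon. \tag{9}$$

By (4), the vector $\pi_{j+1}-\pi_j-\lambda_jg_j$ is nonnegative and orthogonal to $\pi_{j+1}$. Its inner product with $\pi-\pi_{j+1}$ is therefore nonnegative, so

$$\lambda_j(\pi-\pi_{j+1})^tg_j\le(\pi-\pi_{j+1})^t(\pi_{j+1}-\pi_j)=p_{j+1}-p_j-\tfrac12\|\pi_{j+1}-\pi_j\|^2. \tag{10}$$

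Since $\pi_j\to\bar\pi$ and $\{g_j\}$ is bounded, we have $p_j\to\varepsilon$ and also

$$(\pi-\pi_{j+1})^tg_j-e_j=\varepsilon+\theta(\bar\pi)-\theta(\pi_j)-(\pi_{j+1}-\pi_j)^tg_j\to\varepsilon.$$

Choose $J\ge1$ so that both sequences are nonnegative for $j>J$. Then (10) and (i) give

$$\mu_j^ke_j\le\gamma_{jk}(p_{j+1}-p_j)\le\gamma_{jk}p_{j+1}-\gamma_{(j-1)k}p_j\quad\text{for }J<j\le k. \tag{11}$$

The right-hand sides telescope to $\gamma_{kk}p_{k+1}-\gamma_{Jk}p_{J+1}\le\delta p_{k+1}$. Hence, for $k>J$,

$$L(x_k,\pi)-\theta(\bar\pi)-\varepsilon=\sum_{j=1}^k\mu_j^ke_j\le\sum_{j=1}^J\mu_j^ke_j+\delta p_{k+1}. \tag{12}$$

For each fixed $j$, (ii) and (iii) give $0\le\mu_j^k\le\lambda_j[\gamma_{1k}+(j-1)\Delta\gamma_k^{\max}]\to0$ as $k\to\infty$. The right-hand side of (12) thus tends to $\delta\varepsilon$, and so $L(\bar x,\pi)\le\theta(\bar\pi)+(1+\delta)\varepsilon$. Letting $\varepsilon\to0$ proves (8). □

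The extension to convex programs, which is due to Gustavsson et al. [4], follows from the same argument.

**Corollary 1.** *Let $X$ be any nonempty compact convex set, and let $f,h_1,\dots,h_m$ be continuous convex functions on $X$. Then Theorem 1 remains true when $cx$ and $Ax-b$ are replaced throughout by $f(x)$ and $h(x)=(h_1(x),\dots,h_m(x))^t$.*

**Proof.** By continuity and compactness, the minimum in (2b) is attained and $h$ is bounded on $X$. Hence $\{g_j\}$ is bounded and $\theta$ is continuous. For $\pi\ge0$, the function $L(\cdot,\pi)$ is continuous and convex, so the equality in (12) becomes "$\le$". The other steps are unchanged. □

**Remark 1.** The proof in [9] has four stages:

- A summation by parts, followed by a splitting estimate, gives feasibility.
- The piecewise linearity of $\theta$ gives a local inclusion of subdifferentials, which is used to show that late subproblem solutions minimize $L(\cdot,\bar\pi)$.
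- The process is re-initialized so that the averages inherit this property.
- The positive components of $\bar\pi$ are singled out, and a second summation by parts gives complementary slackness.

Here the single sum of the inequalities (11) replaces all four stages. We retain from [9] the observation that the weight of each fixed iterate tends to zero. The use of a sign to discard terms, as in (11), also appears in [9, Corollary 1], where it gives feasibility under the stronger requirement $\gamma_{kk}\to0$. The shift in (9) makes the potential small, so that $\gamma_{kk}$ need only be bounded. This is the same principle that underlies Abel's test for series.

**Remark 2.** To see why the two adjustments mentioned in Section 1 matter, recall that the usual squared distance calculation yields, under (i),

$$L(x_k,\pi)-\sum_{j=1}^k\mu_j^k\theta(\pi_j)\le\frac{\gamma_{kk}}2\max_{j\le k}\|\pi-\pi_j\|^2+\frac12\sum_{j=1}^k\mu_j^k\lambda_j\|g_j\|^2. \tag{13}$$

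Neither term on the right need vanish under the hypotheses of Theorem 1. For the Larsson–Liu choice $\lambda_j=1/j$ and $\mu_j^k=1/k$, we have $\gamma_{kk}=1$, so the first term stays away from zero whenever $\pi\ne\pi_1$. For the second term, minimize $x$ subject to $x\le1$ and $x\in X=[0,1]$, using $\pi_1=0$, $\lambda_j=1$ and $\mu_j^k=1/k$. Then $\pi_j=0$ and $g_j=-1$ for all $j$, and conditions (i)–(iii) hold, but this term equals $1/2$. In our proof, the shift replaces the first term by $\delta p_{k+1}$. Working at $\pi_{j+1}$ replaces $\frac12\lambda_j\|g_j\|^2$ by $(\pi_{j+1}-\pi_j)^tg_j$, which tends to zero by dual convergence alone.

## 3. Proof of primal recovery in deflected subgradient approaches

Sherali and Choi also give a recovery theorem for the equality constrained problem

$$\text{LP:}\quad\text{Minimize }\{cx:Ax=b,\ x\in X\}, \tag{14}$$

whose dual LD maximizes $\theta$ over all of $R^m$. The set $X$ is again a nonempty polytope, and (3), (5) and (6) remain in force. Given deflection parameters $\psi_k\ge0$, the update (4) is replaced by

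$$\pi_{k+1}=\pi_k+\lambda_kd_k,\quad\text{where } d_1=g_1 \text{ and } d_k=g_k+\psi_kd_{k-1}\text{ for }k\ge2. \tag{15}$$

One telescoping sum suffices here too, if it is written in terms of the directions $d_j$ rather than the iterates $\pi_j$.

**Theorem 2** (Sherali and Choi [9, Theorem 3]). *Let the iterates of (15) converge to $\bar\pi$, and let the weights satisfy*

$$\psi_j\mu_j^k=\mu_{j-1}^k\quad\text{whenever }2\le j\le k. \tag{16}$$

*Assume also that $\{\gamma_{kk}\}$ is bounded, and that $\mu_j^k\to0$ as $k\to\infty$ for each fixed $j$. Then every accumulation point $\bar x$ of $\{x_k\}$ is optimal for (14), and $\bar\pi$ is optimal for LD.*

**Proof.** By (15) and (16), $\mu_j^kg_j=\mu_j^kd_j-\mu_{j-1}^kd_{j-1}$ for $2\le j\le k$. Summing and using $g_1=d_1$, we obtain the identity of [9, Lemma 1],

$$Ax_k-b=\sum_{j=1}^k\mu_j^kg_j=\mu_k^kd_k=\gamma_{kk}(\pi_{k+1}-\pi_k). \tag{17}$$

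The last expression tends to zero, so $\bar x$ is feasible.

Next, fix $\varepsilon>0$ and define $e_j$ by (9) with $\pi=\bar\pi$. Then

$$e_j=\theta(\pi_j)+(\bar\pi-\pi_j)^tg_j-\theta(\bar\pi)-\varepsilon\to-\varepsilon,$$

so there is a $J$ with $e_j\le0$ for all $j>J$. For $k>J$, it follows that

$$L(x_k,\bar\pi)-\theta(\bar\pi)-\varepsilon\le\sum_{j=1}^J\mu_j^ke_j,$$

and the right-hand side tends to zero as $k\to\infty$. As $\varepsilon$ is arbitrary, $c\bar x=L(\bar x,\bar\pi)\le\theta(\bar\pi)$. Since $\theta(\pi)\le L(x,\pi)=cx$ for all feasible $x$ and all $\pi$, both $\bar x$ and $\bar\pi$ are optimal. □

**Remark 3.** As in [9], convergence of the dual iterates is a hypothesis of both theorems. We do not address the question raised there of whether the deflection rules satisfying (16) produce such convergence.

## References

[1] K.M. Anstreicher and L.A. Wolsey, "Two 'well-known' properties of subgradient optimization", *Math. Programming* **120**, 213–220 (2009).

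[2] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions", *SIAM J. Optim.* **3**, 538–543 (1993).

[3] B. Cox, A. Juditsky and A. Nemirovski, "Dual subgradient algorithms for large-scale nonsmooth learning problems", *Math. Programming* **148**, 143–180 (2014); arXiv:1302.2349.

[4] E. Gustavsson, M. Patriksson and A.-B. Strömberg, "Primal convergence from dual subgradient methods for convex optimization", *Math. Programming* **150**, 365–390 (2015).

[5] T. Larsson and Z. Liu, "A primal convergence result for dual subgradient optimization with application to multicommodity network flows", Research Report, Department of Mathematics, Linköping Institute of Technology, Sweden, 1989.

[6] T. Larsson, M. Patriksson and A.-B. Strömberg, "Ergodic, primal convergence in dual subgradient schemes for convex programming", *Math. Programming* **86**, 283–312 (1999).

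[7] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Math. Oper. Res.* **35**, 52–78 (2010).

[8] Yu. Nesterov, "Primal-dual subgradient methods for convex problems", *Math. Programming* **120**, 221–259 (2009).

[9] H.D. Sherali and G. Choi, "Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs", *Oper. Res. Lett.* **19**, 105–113 (1996).

[10] N.Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, 1985.

[11] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent", in: *Proc. 20th International Conference on Machine Learning*, 2003, pp. 928–936.
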